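# A Sharp Converse Theorem for Integral Circuit Walks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In an integral polytope defined by a totally unimodular matrix, every maximal circuit step from an integer point ends at an integer point. We prove a sharp converse for a single polytope. If $P=\{x: Ax=b,\ Bx\le d\}$ has this property, then after a canonical scaling of the rows, every primitive edge direction $e$ satisfies $Be\in\{0,\pm1\}^m$. Moreover, every circuit that is feasible at an integer point changes the slack of each facet by at most $2$ and that of each redundant inequality by at most $4$. Both constants are attained. For $0/1$-polytopes, this characterizes when all circuit walks are vertex walks, or equivalently are reversible. We also show that for a minimal representation, any two integer points differ by an integral, sign-compatible combination of at most $\dim P$ circuits.

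## 1 Introduction

Circuit augmentation schemes solve a linear program by moving along potential edge directions as far as feasibility allows [10, 12]. The paths they trace are the *circuit walks* of [3]. When a polytope models a combinatorial problem, such a path is a sequence of combinatorial solutions only if it stays on integer points.

We fix some notation. Let $P=\{x\in\mathbb R^n: Ax=b,\ Bx\le d\}$ be a rational polytope with $m$ inequalities. A *circuit* is a vector $g\in\ker A$ with coprime integer components such that $Bg$ has minimal nonempty support. Equivalently, $g$ spans the common kernel of $A$ and some rows of $B$ [5, Lemma 1]. It is *feasible* at $x\in P$ if $x+\varepsilon g\in P$ for some $\varepsilon>0$, and a *maximal step* uses the largest such $\varepsilon$. A circuit walk is a sequence of maximal steps from one vertex to another. The representation is *minimal* if $Ax=b$ describes the affine hull of $P$ and every inequality defines its own facet.

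Borgwardt and Viss [5] call an integral polyhedron *ICW* if its circuit walks visit only integer points, and *VCW* if they visit only vertices. They show that VCW is equivalent to the reversibility of all circuit walks, and that total unimodularity implies ICW. Their proof of the latter gives the following property, which is the one needed by an algorithm that may start from any integer solution.

**Definition 1.** A polytope $P$ containing an integer point is **strongly ICW** if every maximal circuit step from an integer point of $P$ ends at an integer point.

The integer points of a $0/1$-polytope are its vertices. Hence for $0/1$-polytopes, strongly ICW, ICW and VCW all coincide.

We ask how far from total unimodularity such a polytope can be. The known converse results, from the Hoffman–Kruskal theorem [13] to the theory of circuit imbalances [11], quantify over all right-hand sides. For a single polytope, the integrality of a step is only a divisibility condition at the facet where the step stops, and it appears to say nothing about the other facets. The class is also much larger than the totally unimodular one. It contains, for instance, all 2-level $0/1$-polytopes, such as the stable set polytopes of perfect graphs [1]. Natural graph formulations can have exponentially large circuits [2], and strongly ICW polytopes can have arbitrarily large ones. We prove that the circuits a walk can actually use are nevertheless bounded by an absolute constant.

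The closest earlier work concerns the *totally equimodular* matrices of Chervet, Grappe and Robert [7]. The unit cube with additional redundant inequalities is strongly ICW exactly when the additional rows form such a matrix. The decomposition theorem of Chervet, Grappe and Vallée [8] determines the relevant subdeterminants in that case, and their Lemma 3.6 on overlapping minimal non-unimodular row sets suggested our Lemma 8. Their proofs use matrix pivots, which suits the cube because every circuit is feasible at some vertex. A general polytope gives no such control over its matrix, so we argue with faces and slices instead.

### Outline

Section 2 states the results. We bound the edge directions in Section 3 (Theorem 1) and the circuits in Section 4 (Theorem 2). Section 5 proves the sign-compatible decomposition (Theorem 3) and the corollaries. Section 6 gives the examples that show sharpness (Theorem 4).

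## 2 Results

### 2.1 Edges and Circuits

For a polytope $Y$, let $\Lambda(Y)$ be the lattice generated by the differences of its integer points. Scaling an inequality does not change the circuits. We call the representation of $P$ *normalized* if each row of $B$ that is not constant on $P$ maps $\Lambda(P)$ onto $\mathbb Z$. When $\Lambda(P)=\mathbb Z^n$, this is the usual scaling to coprime integers.

**Theorem 1.** *Let $P$ be a strongly ICW polytope with a normalized representation. Every edge direction $e$ with coprime integer components satisfies $Be\in\{0,\pm1\}^m$.*

Our main result extends this from edges to circuits.

**Theorem 2.** *Let $P$ be a strongly ICW polytope with a normalized representation, and let $g$ be a circuit that is feasible at an integer point of $P$.*

*a) If the $i$-th inequality defines a facet, then $(Bg)_i\in\{0,\pm1,\pm2\}$.*

*b) For every $i$, we have $(Bg)_i\in\{0,\pm1,\pm2,\pm4\}$.*

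This yields an exact criterion. For $0/1$-polytopes, it is the converse to [5, Corollary 1].

**Corollary 1.** *An integral polytope with a minimal, normalized representation is strongly ICW if and only if, for every integer point $x$ and every circuit $g$ feasible at $x$,*
$$Bg\in\{0,\pm1,\pm2\}^m\qquad\text{and}\qquad (Bg)_i\ne2\ \text{ whenever }(d-Bx)_i=1 .$$
*In particular, this condition characterizes the $0/1$-polytopes whose circuit walks are all vertex walks.*

### 2.2 Consequences

Several properties usually derived from total unimodularity follow from the integrality of the walks alone. We say that $g$ is *sign-compatible* with $r$ if every nonzero entry of $Bg$ has the same sign as the corresponding entry of $Br$.

**Theorem 3.** *Let $P$ be a strongly ICW polytope with a minimal representation. For any integer points $x,y\in P$, we can write*
$$y-x=\lambda_1g_1+\dots+\lambda_tg_t,\qquad t\le\dim P,$$
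*with positive integers $\lambda_j$ and circuits $g_j$ that are sign-compatible with $y-x$.*

All partial sums lead from $x$ to integer points of $P$. For totally unimodular matrices, such walks are constructed in [6]. In a $0/1$-polytope each step ends at a vertex and is therefore maximal. So any two vertices of a VCW $0/1$-polytope are joined by a sign-compatible circuit walk, a property shown for $(n,d)$-parallelotopes in [4].

One interior integer point lets us pass from a single right-hand side to all of them.

**Corollary 2.** *Let $P$ be strongly ICW with a minimal, normalized representation and an integer point in its relative interior. Then $Bg\in\{0,\pm1,\pm2\}^m$ for every circuit $g$, so the circuit imbalance is at most $2$. Moreover, $\{x:Ax=b,\ Bx\le d'\}$ has half-integral vertices whenever $d'-d$ is integral.*

Theorem 1 also makes the diameter bound of Dadush and Hähnle [9] applicable.

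**Corollary 3.** *A strongly ICW polytope of dimension $k\ge1$ has combinatorial diameter at most $8k^3(1+2\ln k)$.*

### 2.3 Sharpness

One might expect Theorem 2a to hold with entries $0,\pm1$ only. It does not.

**Theorem 4.**

*a) There are five-dimensional strongly ICW polytopes, with minimal representations and interior integer points, that attain the value $2$ in Theorem 2a. No scaling of their rows makes all feasible circuits proportional to $\{0,\pm1\}$-vectors in the slacks.*

*b) The value $2$ is also attained by a $0/1$-polytope with a minimal representation.*

*c) The four-dimensional cube has a redundant, strongly ICW representation that attains the value $4$ in Theorem 2b and violates the conclusion of Theorem 3.*

*d) Strongly ICW $0/1$-polytopes with minimal representations can have circuits with arbitrarily large entries. Thus feasibility cannot be dropped from Theorem 2.*

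We comment on the scope of the theorems. They concern bounded polyhedra, and outside the $0/1$ setting they need steps from all integer points. The octagon in [5] with vertices $(0,\pm1),(2,\pm3),(4,\pm3),(6,\pm1)$ is VCW, but its edge direction $(1,1)$ changes the slack of $x_1+x_2\le7$ by $2$. Likewise, a generic orbit of the point group of the hexagonal lattice spans a VCW dodecagon in which the value $3$ occurs. We leave open whether an absolute bound holds for all ICW polytopes.

## 3 Proof of Theorem 1

Let $P$ be strongly ICW. We regard the rows of $B$ as linear functionals and simply call them *rows*. For a polytope $Y$, let $\operatorname{lin}Y$ be the linear space parallel to its affine hull. Functionals are *independent on $Y$* if their restrictions to $\operatorname{lin}Y$ are linearly independent. An *edge vector* of $Y$ is an edge direction with coprime integer components.

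A *section* of $P$ is a polytope
$$Y=\{y\in P: f(y)=f(x)\text{ for all }f\in I\},$$
where $x\in P$ is an integer point and $I$ is a set of rows. The *levels* of a row on $Y$ are its values at the integer points of $Y$.

**Lemma 1.** *Every section is an integral polytope.*

*Proof.* The affine hull of an edge of $Y$ is obtained from $Ax=b$ by fixing some rows, so the edge vectors of $Y$ are circuits. A step along one of them is maximal in $Y$ exactly when it is maximal in $P$. Starting at $x$, step repeatedly along an edge vector of the smallest face of $Y$ containing the current point. This ends at an integral vertex, and steps along edges reach all other vertices. ∎

It follows that the faces of a section $Y$ are sections. So is $Y\cap\{f=c\}$ for each level $c$ of a row $f$ on $Y$.

**Lemma 2.** *Let $x$ and $x+e$ be consecutive integer points on an edge of a section $Y$. No level of a row $f$ on $Y$ lies strictly between $f(x)$ and $f(x+e)$.*

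*Proof.* For such a level $c$, the section $Y\cap\{f=c\}$ would have a non-integral vertex on this edge. ∎

Two-dimensional sections are very restricted.

**Lemma 3.** *Let $G$ be a two-dimensional section, let $e_1,e_2$ be the edge vectors leaving a vertex $v$, and let $\alpha,\beta$ be the dual coordinates on $\operatorname{lin}G$.*

*a) The vectors $e_1,e_2$ form a basis of $\mathbb Z^n\cap\operatorname{lin}G$, and every row restricts to a multiple of $\alpha$, $\beta$, $\alpha+\beta$ or $\alpha-\beta$.*

*b) If nonzero multiples of both $\alpha+\beta$ and $\alpha-\beta$ occur, then every edge of $G$ is parallel to $e_1$ or $e_2$.*

*c) Any two non-parallel edge vectors of $G$ form a basis of $\Lambda(G)$. The nonzero values of a row on the edge vectors all have the same absolute value.*

*Proof.* Take $v$ as the origin. The rows defining the two edges at $v$ are multiples of $\alpha$ and $\beta$. By Lemma 2, no integer point of $G$ has $0<\alpha<1$ or $0<\beta<1$. So the lattice triangle with vertices $0,e_1,e_2$ has no further integer points, and $e_1,e_2$ form a lattice basis.

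Consider a row $f=p\alpha+q\beta$ with $pq\neq0$. If $pq>0$, Lemma 2 gives $p=q$. If $pq<0$, the kernel of $f$ is spanned by a primitive vector $g=re_1+se_2$ with $r,s\ge1$. The section $G\cap\{f=0\}$ is an integral segment, so $g\in G$. Hence $G$ also contains
$$e_1+e_2=\frac{(s-1)e_1+(r-1)e_2+g}{r+s-1}.$$
The section through $e_1+e_2$ parallel to $g$ has the vertex $e_1+e_2-g/\max(r,s)$. This vertex is integral only if $r=s=1$, so $p=-q$. This proves a).

If all four functionals occur, their kernels are spanned by $e_1$, $e_2$, $e_1+e_2$ and $e_1-e_2$. The last two are the only pair that is not a lattice basis. Applying a) at any other vertex therefore shows that its edges are parallel to $e_1$ and $e_2$, which proves b).

Otherwise, after possibly changing the sign of $e_2$, the rows are multiples of $\alpha,\beta,\alpha+\beta$ and the edge vectors lie among $\pm e_1,\pm e_2,\pm(e_1-e_2)$. In both cases c) follows. ∎

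In the situation of b), we call $G$ a *crossed parallelogram*. Its *diagonal rows* are those that restrict to a nonzero multiple of $\alpha\pm\beta$.

**Lemma 4.** *The levels of a row on a section form an arithmetic progression.*

*Proof.* Let $c-q<c<c+p$ be consecutive levels of $f$ on $Y$. Choose a minimal face $H$ of $Y$ on which $f$ takes values both above and below $c$. By Lemma 2, $H$ has edge vectors on which $f$ takes the values $p$ and $q$. If $\dim H\le2$, then $p=q$, trivially or by Lemma 3c.

Let $\dim H\ge3$ and put $H_0=H\cap\{f=c\}$. Every proper face of $H$ lies weakly on one side of $\{f=c\}$, so every proper face of $H_0$ is a face of $H$. Let $K$ be a facet of $H_0$. It lies in exactly two facets $F^+,F^-$ of $H$, defined by rows $\varphi^+,\varphi^-$. Neither is contained in $\{f=c\}$, since this hyperplane does not support $H$.

At a vertex of $K$, choose edge vectors $e^+,e^-,e^0$ that leave $K$ within $F^+,F^-,H_0$, respectively. As $\dim H_0\ge 2$, all three belong to edges of $H$. The row $\varphi^+$ vanishes on $e^+$ and is negative on $e^-$ and $e^0$. Thus $\varphi^+(e^-)=\varphi^+(e^0)$ by Lemma 2, and in the same way $\varphi^-(e^+)=\varphi^-(e^0)$. It follows that
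$$e^++e^--e^0\in\operatorname{lin}K .$$
Since $f$ vanishes on $\operatorname{lin}K$ and on $e^0$, we get $f(e^+)=-f(e^-)\ne0$. By Lemma 2, these two values are $p$ and $-q$ in some order. ∎

For a row $f$ that is not constant on $Y$, let $\delta_Y(f)>0$ be the difference of this progression. Then $f(\Lambda(Y))=\delta_Y(f)\mathbb Z$, and Lemma 2 gives
$$f(e)\in\{0,\pm\delta_Y(f)\}\quad\text{for every edge vector $e$ of }Y.\tag{1}$$

*Proof of Theorem 1.* Apply (1) with $Y=P$. ∎

We say that we *normalize $f$ on $Y$* when we divide it by $\delta_Y(f)$. By (1), a row normalized on $Y$ is also normalized on every face of $Y$ on which it is not constant.

**Lemma 5.** *Let $Y$ be a section.*

*a) $\Lambda(Y)$ consists of all vectors in $\operatorname{lin}Y$ on which every normalized row is integral. In particular, $\Lambda(F)=\Lambda(Y)\cap\operatorname{lin}F$ for each face $F$.*

*b) If $S$ is a nonempty proper face, then $\Lambda(Y)$ is generated by the lattices $\Lambda(H)$, where $H$ runs over the faces containing $S$ with $\dim H=\dim S+1$.*

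*Proof.* We use induction on $\dim Y$. For a), let all normalized rows be integral on $r\in\operatorname{lin}Y$. Take a facet $F$ with normalized row $h$, and an edge vector $e$ with $h(e)=1$. By induction $r-h(r)e\in\Lambda(F)$, so $r\in\Lambda(Y)$. The reverse inclusion is clear.

This argument also shows that $\Lambda(Y)=\Lambda(F)+\mathbb Ze$ for any edge vector $e\notin\operatorname{lin}F$. Part b) is trivial if $S$ is a facet. Otherwise choose a facet $F\supsetneq S$. One of the faces $H$ is not contained in $F$ and supplies such an $e$. Induction applied to $F$ completes the proof. ∎

## 4 Proof of Theorem 2

A circuit feasible at an integer point is the edge vector of a one-dimensional section. We therefore track how $\delta_Y(f)$ grows as $Y$ is sliced down to a segment.

When we work in a section $Y$, rows are normalized on $Y$, and $\varphi\equiv\psi$ means that $\varphi-\psi$ is even on $\Lambda(Y)$. No nonconstant normalized row satisfies $f\equiv0$.

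**Definition 2.** Two rows $f,f'$ are **twins** on $Y$ if they are independent on $Y$ and $f\equiv f'$. A **triple** on $Y$ is a set of three independent rows that are pairwise twins.

By (1), twins vanish on the same edge vectors. Lemma 3 describes rows $f,f'$ that are independent on a two-dimensional section $G$. Either $(f,f')$ maps $\Lambda(G)$ onto $\mathbb Z^2$, or they are twins. In the second case, $G$ is a crossed parallelogram, $f$ and $f'$ are diagonal rows, and the image consists of the vectors with even coordinate sum.

We repeatedly use the following fact.

$(*)$ *Two functionals that are independent on a polytope are independent on one of its $2$-faces.*

Indeed, consider the map to $\mathbb R^2$ that they define. A vertex of any fiber lies in a face on which the map is injective. The images of these faces cover a two-dimensional set, so one of the faces has dimension two.

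**Lemma 6.** *Let $Y$ be a section.*

*a) Twins on a face of $Y$ are twins on $Y$.*

*b) A row that defines a facet of $Y$ has no twin on $Y$.*

*Proof.* For b), a twin would vanish on all edge vectors of the facet. It would then be proportional to the given row on $\operatorname{lin}Y$.

For a), by $(*)$ we may assume that $f,f'$ are twins on a $2$-face $S$. By Lemma 5b, we may also assume that $\dim Y=3$. Put $\rho=(f,f')$, and call a vector in $\mathbb Z^2$ even or odd according to its coordinate sum. Take a vertex of $S$ as the origin, with edge vectors $e_1,e_2$ leaving it in $S$. Let $h$ be the normalized row defining $S$, with its sign chosen so that $h\ge0$ on $Y$. Let $e$ be an edge vector with $h(e)=1$. Since $\Lambda(Y)=\Lambda(S)+\mathbb Ze$, it suffices to show that $\rho(e)$ is even.

Suppose that it is odd. The point $z=(e_1+e_2)/2$ is non-integral and lies in the relative interior of $S$, and $\rho(z)$ is an odd integer vector. Hence there is an integer point $y\in e+\Lambda(S)$ with $\rho(y)=\rho(z)$. It has $h(y)=1$.

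The set $Y\cap\{\rho=\rho(z)\}$ is a segment that starts at $z$ and points toward $y$. It contains no integer point, since otherwise it would be a section with the non-integral vertex $z$. Its other endpoint $z'$ is therefore non-integral and satisfies $0<h(z')<1$.

Let $G$ be a facet that stops the segment at $z'$. Then $\rho$ is injective on $\operatorname{lin}G$. Since $\rho$ is integral at $z'$ and at the vertices of $G$, while $z'$ is non-integral, we have $\rho(\Lambda(G))\ne\mathbb Z^2$. So $f,f'$ are twins on $G$. Moreover, $h$ is not constant on $G$ because $h(z')\notin\mathbb Z$. Thus $G$ has an edge vector $e'$ with $h(e')=1$, and $\rho(e')$ is even. But $e-e'\in\Lambda(S)$, so $\rho(e)$ is even too, a contradiction. ∎

Twins are the only reason for $\delta_Y(f)$ to grow.

**Lemma 7.** *Let $Y$ and $Y'=Y\cap\{u=c\}$ be sections, where $u$ is a row and $\dim Y'=\dim Y-1$.*

*a) Let $f$ be a row that is not constant on $Y'$. Then $\delta_{Y'}(f)=2\delta_Y(f)$ if $f$ and $u$ are twins on $Y$, and $\delta_{Y'}(f)=\delta_Y(f)$ otherwise.*

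*b) If a functional $\varphi$ is integral on $\Lambda(Y)$ and even on $\Lambda(Y')$, then $\varphi\equiv0$ or $\varphi\equiv u$.*

*Proof.* An edge vector $g$ of $Y'$ is either an edge vector of $Y$ or spans the kernel of $u$ on a $2$-face of $Y$. By (1) and Lemma 3, $|f(g)|\le2$, with equality only if $f,u$ are twins on that $2$-face. If they are not twins on $Y$, Lemma 6a gives $|f(g)|\le1$. If they are twins on $Y$, then $f(g)$ is even because $u(g)=0$. Now a) follows from (1) applied to $Y'$.

By a), all rows normalized on $Y'$ are integral on $\Lambda(Y)\cap\ker u$. Lemma 5a shows that this lattice equals $\Lambda(Y')$. So $\Lambda(Y)=\Lambda(Y')+\mathbb Ze$ for a vector $e$ with $u(e)=1$, which gives b). ∎

Slicing can create twins, but the key lemma says that it cannot create triples.

**Lemma 8.** *In the setting of Lemma 7, every triple on $Y'$ is a triple on $Y$.*

*Proof.* Let $f_1,f_2,f_3$ be the triple, and normalize all rows on $Y$. The rows $u,f_1,f_2,f_3$ are independent on $Y$.

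*Case 1: some $f_i$, say $f_1$, is a twin of $u$ on $Y$.* Write $u=\alpha+\beta$ and $f_1=\alpha-\beta$. Then $\alpha,\beta$ are integral on $\Lambda(Y)$, and at most one of them is nonzero on each edge vector. The normalization of $f_1$ on $Y'$ is the restriction of $\alpha$.

Suppose that $f\in\{f_2,f_3\}$ is not a twin of $u$. By Lemma 7a, $f-\alpha$ is even on $\Lambda(Y')$. By Lemma 7b, $f\equiv\gamma$ for some $\gamma\in\{\alpha,\beta\}$. By $(*)$, $f$ and $\gamma$ are independent on a $2$-face $G$. Both take values in $\{0,\pm1\}$ on edge vectors and they are congruent, so $\gamma$ is nonzero on every edge vector of $G$. Hence the other one of $\alpha,\beta$ vanishes on $\operatorname{lin}G$, and $u=\gamma$ there. This makes $f,u$ twins on $G$, contradicting Lemma 6a. So all three $f_i$ are twins of $u$, and they form a triple on $Y$.

*Case 2: no $f_i$ is a twin of $u$ on $Y$.* By Lemma 7, each of the three sums $f_i+f_j$ is congruent to $0$ or to $u$. Their total is even, so either none or two of them are congruent to $u$. In the first event we are done. In the second, after renumbering and writing $w=f_3$, we have
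$$f_1\equiv f_2\equiv u+w .$$
We derive a contradiction. Neither $u$ nor $w$ is a twin of $f_1$ or $f_2$ on $Y$, and $u,w$ are not twins. By Lemma 6a, the same holds on every face of $Y$.

Write $f_1=\alpha+\beta$ and $f_2=\alpha-\beta$. Call an edge an *$\alpha$-edge* if it has an edge vector $e$ with $\alpha(e)=1$; then $\beta(e)=0$. Its *type* is $(u(e),w(e))$, which is $(\pm1,0)$ or $(0,\pm1)$. Define $\beta$-edges and their types in the same way. On all other edges, $\alpha$ and $\beta$ are constant.

*Step 1.* Suppose that $\alpha,\beta$ are independent on a $2$-face. This face is a crossed parallelogram formed by $\alpha$-edges and $\beta$-edges. The row $u$ vanishes on exactly one of its two edge directions, since otherwise $u$ or $w$ would be a diagonal row, and hence a twin of $f_1$ or $f_2$.

*Step 2: two $\alpha$-edges of a common $2$-face $T$ have the same type.* We may assume that their edge vectors $e,e'$ are not parallel. By Step 1, $\alpha$ and $\beta$ are dependent on $T$, so $\beta$ vanishes on $\operatorname{lin}T$. By Lemma 5b, $T$ lies in a $3$-face $H$ on which $\beta$ is not constant. Let $G,G'$ be the facets of $H$ other than $T$ that contain the two edges. Then $\alpha,\beta$ are independent on both $G$ and $G'$.

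The planes $\operatorname{lin}G$ and $\operatorname{lin}G'$ meet $\operatorname{lin}T$ in $\mathbb Re$ and $\mathbb Re'$, respectively. So they meet each other in a line $L$ different from $\mathbb Re$ and $\mathbb Re'$. The row defining the facet $G'$ of $H$ has kernel $L$ on $\operatorname{lin}G$. By both parts of Lemma 6, it is not a diagonal row of $G$. Hence $L$ is the direction of the $\beta$-edges of $G$, and by symmetry also of those of $G'$.

By Step 1, each of $u(e)$ and $u(e')$ is nonzero exactly when $u$ vanishes on $L$. The two types are therefore equal or opposite. If they were opposite, one of $u,w$ would take the values $1$ and $-1$ on the basis $e,e'$ of $\Lambda(T)$. As $f_1(e)=f_1(e')=1$, this row would be a twin of $f_1$ on $T$, which is excluded.

*Step 3: all $\alpha$-edges have the same type.* For generic $t$, the vertices of $Y_t=Y\cap\{\alpha=t\}$ lie on $\alpha$-edges, and adjacent vertices lie in a common $2$-face of $Y$. By Step 2, these edges all have the same type. Its first entry is the derivative at $t$ of both functions
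$$t\mapsto\max_{Y_t}u\qquad\text{and}\qquad t\mapsto\min_{Y_t}u .$$
The first function is concave and the second is convex, so their common derivative does not depend on $t$. The same argument applies to $w$. By symmetry, all $\beta$-edges also have a common type.

*Step 4.* By Step 3, we can subtract linear combinations of $\alpha,\beta$ from $u$ and $w$ to obtain functionals $\tilde u,\tilde w$ that are constant on every $\alpha$-edge and every $\beta$-edge. They are independent on $Y$, and by $(*)$ on some $2$-face $G$. This face has no $\alpha$-edges or $\beta$-edges, so $\alpha=\beta=0$ on $\operatorname{lin}G$. Hence $u=\tilde u$ and $w=\tilde w$ are independent on $G$, and $u+w$ is even on $\Lambda(G)$. So $u,w$ are twins on $G$, a contradiction. ∎

To iterate Lemmas 7 and 8, let $Z$ be any section and let $F$ be the smallest face of $P$ containing it. As $Z$ meets the relative interior of $F$, it arises from $F$ by fixing rows $u_1,\dots,u_k$ that are independent on $F$. For $K\subseteq\{1,\dots,k\}$, fixing only the $u_i$ with $i\in K$ gives a section $Y_K$ of dimension $\dim F-|K|$. Lemma 8 lifts a triple from $Z$ to $F$, and Lemma 6 gives the following.

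**Lemma 9.** *A row that defines a facet of $P$ does not belong to a triple on any section.* ∎

*Proof of Theorem 2.* Let $g$ be feasible at the integer point $x$, and let $f$ be a row with $f(g)\ne0$. The segment $Z=P\cap(x+\mathbb Rg)$ is a section with $\delta_Z(f)=|f(g)|$. Define $u_i$ and $Y_K$ as above. We have $\delta_{Y_\emptyset}(f)=1$, so $|f(g)|$ is a power of two by Lemma 7a.

Suppose that $|f(g)|\ge4$, and choose $K$ maximal with $\delta_{Y_K}(f)=1$. By Lemma 7a, at least two indices lie outside $K$, and every $u_i$ with $i\notin K$ is a twin of $f$ on $Y_K$. These $u_i$ vanish on $g$ and $f$ does not, so $f$ forms a triple with any two of them. By Lemma 9, $f$ does not define a facet of $P$. This proves a).

Now suppose that $|f(g)|\ge8$. Fix $i\notin K$, and put $Y=Y_K$ and $Y'=Y_{K\cup\{i\}}$. Then $|f(g)|\ge4\delta_{Y'}(f)$. Repeating the argument from $Y'$ and lifting the resulting triple by Lemma 8, we find $j\notin K\cup\{i\}$ such that $f,u_j$ are twins on $Y'$.

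Normalize all rows on $Y$. The rows $f$ and $u_\ell$ with $\ell\notin K$ are pairwise twins and form a basis of the dual space of $\operatorname{lin}Y$. Hence each of them takes a value $\pm1$ on every edge vector of $Y$. Orient the edge vectors so that $u_i=1$ on all of them. Then
$$\mu=\tfrac12(u_i-f)\qquad\text{and}\qquad\nu=\tfrac12(u_i-u_j)$$
take values in $\{0,1\}$ on these vectors. Up to sign, $\mu$ and $\nu$ restrict to the normalizations of $f$ and $u_j$ on $Y'$. By Lemma 7b, $\mu-\nu\equiv0$ or $\mu-\nu\equiv u_i$. So either $\mu=\nu$ on all edge vectors, or $\mu+\nu=u_i$ on all of them. Thus $f=\pm u_j$ on $\operatorname{lin}Y$, contradicting their independence. This proves b). ∎

## 5 Proofs of Theorem 3 and the Corollaries

### 5.1 Proof of Theorem 3

Put $r=y-x$, and let $Y$ be the section through $x$ that fixes all rows vanishing on $r$. We show by induction on $\dim Y$ that $\dim Y$ circuits suffice. We may assume that $r\ne0$. Normalize the remaining rows on $Y$, and change their signs so that they are positive on $r$. The vectors of $\ker A$ that are sign-compatible with $r$ form the pointed cone
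$$C=\{s\in\operatorname{lin}Y: f(s)\ge0\text{ for all rows }f\}.$$
It spans $\operatorname{lin}Y$, its extreme rays are spanned by circuits, and all its directions are feasible at $x$. So for each face $\Phi$ of $C$, the set $Y_\Phi=P\cap(x+\operatorname{span}\Phi)$ is a section of dimension $\dim\Phi$.

For a circuit $g$ spanning an extreme ray of $C$, let $T(g)$ be the set of rows $f$ with $f(g)\ge2$. Choose $g$ with $T(g)$ inclusion-minimal. We claim that $T(g)$ is empty.

Suppose that $f\in T(g)$. Let $\Phi$ be a minimal face of $C$ that contains $g$ and satisfies $\delta_{Y_\Phi}(f)=1$. Then $\dim\Phi\ge2$. By Lemma 7a, every facet of $\Phi$ containing $g$ is defined by a twin of $f$ on $Y_\Phi$. If $\dim\Phi\ge3$, two such facets give a triple, contradicting Lemma 9.

Hence $Y_\Phi$ is a crossed parallelogram, $f$ is a diagonal row, and $g=e_1+e_2$ for suitable edge vectors $e_1,e_2$. No row changes sign on $\Phi$, so its second extreme ray is spanned by $e_1$, say. Both $e_1+e_2$ and $e_1-e_2$ are circuits feasible at integer points of $Y_\Phi$. By Theorem 2a, every row has absolute value at most $2$ on them; normalizing on $Y$ instead of $P$ can only decrease these values. Thus every diagonal row has value $1$ on $e_1$. Every other row either vanishes on $e_1$ or has the same value on $e_1$ as on $g$. So $T(e_1)\subseteq T(g)\setminus\{f\}$, contradicting the choice of $g$.

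Now let $\lambda=\min\{f(r): f(g)=1\}$, which is a positive integer. Then $r-\lambda g\in C$. The integer point $y-\lambda g$ lies in $P$, because each of its row values lies between those of $x$ and $y$. Some row that is not constant on $Y$ vanishes on $r-\lambda g$. The induction hypothesis applied to $x$ and $y-\lambda g$ completes the proof. ∎

### 5.2 Proofs of the Corollaries

*Proof of Corollary 1.* If $P$ is strongly ICW, a maximal step from $x$ along $g$ has positive integer length, so $x+g\in P$. Together with Theorem 2a, this gives the condition.

Conversely, every facet contains an integer vertex, so all slacks at integer points are integers. The condition thus implies $x+g\in P$ whenever $g$ is feasible at the integer point $x$. Repeating this unit step shows that the maximal step ends at an integer point. ∎

*Proof of Corollary 2.* Every circuit is feasible at the interior integer point $x$, so Theorem 2a applies to all of them. Let $z$ be a vertex for the right-hand side $d'$, determined by a set $I$ of $\dim P$ independent rows. For $i\in I$, let $g^i$ be a circuit on which the other rows of $I$ vanish. Then
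$$z=x+\sum_{i\in I}\frac{(d'-Bx)_i}{(Bg^i)_i}\,g^i\in\tfrac12\mathbb Z^n. \qquad ∎$$

*Proof of Corollary 3.* We use [9, Theorem 11]: if every vertex normal cone of a full-dimensional pointed polyhedron in $\mathbb R^k$ contains a ball of radius $\tau$ centered on the unit sphere, then its diameter is at most $\frac{8k}{\tau}(1+\ln\frac1\tau)$.

As coordinates on $\operatorname{lin}P$, take $k$ normalized rows with the largest possible absolute determinant. By Cramer's rule, every row has Euclidean norm at most $\sqrt k$. By Theorem 1, so does every edge vector. Let $c$ be the sum of $k$ independent rows that are tight at a vertex. Then $\|c\|\le k^{3/2}$, and $c(e)\le-1$ for every edge vector $e$ leaving that vertex. The normal cone therefore contains the ball of radius $k^{-1/2}$ around $c$, and we can take $\tau=k^{-2}$. ∎

## 6 Proof of Theorem 4

All polytopes in this section contain the origin and the unit vectors, so the stated representations are normalized. To show that a polytope is strongly ICW, it suffices to check that it contains $x+g$ whenever the circuit $g$ is feasible at the integer point $x$.

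**a)** For an integer $N\ge3$, and with indices modulo $5$, let
$$P_N=\Big\{x\in\mathbb R^5: x\ge0,\ \ \sum_{i}x_i\le N,\ \ x_i+x_{i+1}\le N-1\text{ for all }i\Big\}.$$
The points $-e_i$, $\frac{N-1}2\mathbf 1$ and $\frac N2(e_i+e_{i+1})$ each violate exactly one inequality, so the representation is minimal. For $N\ge6$, the point $\mathbf 1$ is interior.

Let $g$ be a circuit. The five rows $f_i=x_i+x_{i+1}$ are independent, so by symmetry we may assume that $f_5(g)\ne0$. Then $g$ is also a circuit of the system without $f_5$. Up to signs, that system has consecutive ones in each row and is totally unimodular. So all rows other than $f_5$ take values in $\{0,\pm1\}$ on $g$ [5, Lemma 2]. If another $f_i(g)$ is nonzero, the same argument gives $|f_5(g)|=1$. Hence $Bg$ is a $\{0,\pm1\}$-vector unless $g$ is, up to rotation and sign,
$$g^*=(1,-1,1,-1,1).$$
The only entry of $Bg^*$ outside $\{0,\pm1\}$ is $f_5(g^*)=2$. If $g^*$ is feasible at an integer point $x$, then $x_2,x_4\ge1$ and $\sum_i x_i\le N-1$. Thus $x_5+x_1\le N-3$, and $x+g^*\in P_N$. The step $-g^*$ decreases no slack by more than $1$. So $P_N$ is strongly ICW.

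The circuit $g^*$ is feasible at $(0,1,0,1,0)$, and the circuit $e_1$ is feasible at the origin. The rows $x_1$ and $f_5$ take the values $(1,2)$ on the first and $(1,1)$ on the second. No scaling makes them equal in absolute value on both.

**b)** Let
$$Q=\{(y,z)\in[0,1]^5\times[0,1]^5: y+z\in P_3\},$$
represented by the bounds on $y,z$ and the six upper inequalities of $P_3$. This representation is minimal. The bounds are violated individually by $-1$ and $2$ times a unit vector. The other inequalities are violated individually by $y=z=\frac12\mathbf 1$ and by $y=z=\frac34(e_i+e_{i+1})$.

Let $(g',g'')$ be a circuit. If $g'_ig''_i\ne0$ for some $i$, support-minimality forces it to be $\pm(e_i,-e_i)$. Otherwise $g'+g''$ is a circuit of $P_3$, because a vector of smaller support for $P_3$ would lift to one for $Q$. In both cases $(g',g'')$ is a $\{0,\pm1\}$-vector, and by a), a feasible unit step from an integer point stays in $Q$. So $Q$ is strongly ICW, and it is a $0/1$-polytope by Lemma 1. The circuit $(g^*,0)$ is feasible at $y=(0,1,0,1,0)$, $z=0$, and attains the value $2$.

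**c)** Add to the description of $[0,1]^4$ the redundant inequalities $Hx\le4\cdot\mathbf 1$, where
$$H=\begin{pmatrix}1&1&1&1\\1&1&-1&-1\\1&-1&1&-1\\1&-1&-1&1\end{pmatrix}.$$
This Hadamard matrix is one of the building blocks in [8]. A circuit with $s$ nonzero components spans the kernel of $s-1$ rows of $H$ restricted to its support. For $s\le2$, it is a $\{0,\pm1\}$-vector. The case $s=3$ is impossible, since a $2\times3$ sign matrix has two parallel columns. For $s=4$, it is a row of $H$ up to sign. So this representation is strongly ICW.

The circuit $\mathbf 1$ is feasible at the origin, and the first row of $H$ takes the value $4$ on it. Finally, $r=(0,1,1,1)$ is not a circuit and has $Hr=(3,-1,-1,-1)$. An integral sign-compatible decomposition of $r$ would consist of $0/1$-vectors with disjoint supports, so it would contain one of $e_2,e_3,e_4$. None of these is sign-compatible with $r$.

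**d)** For $k\ge3$, consider
$$\Big\{x\in\mathbb R^{k\times2}: x\ge0,\ \ \sum_{i=1}^kx_{i,\sigma(i)}\le1\text{ for all }\sigma\in\{1,2\}^k\Big\}.$$
This is the stable set polytope of the complete multipartite graph with $k$ parts of size two, in its minimal representation. Up to sign, every row takes only the values $0$ and $1$ on the vertices. Hence every section is a face, and the polytope is strongly ICW.

Define $g$ by $g_{1,1}=k-2$, by $g_{i,1}=-1$ for $i\ge2$, and by $g_{i,2}=0$ for all $i$. It is annihilated by the $k$ rows $x_{i,2}$. It is also annihilated by the $k-1$ rows for which $\sigma$ takes the value $2$ exactly once, at an index $i\ge2$. These $2k-1$ rows are independent, so $g$ is a circuit with the entry $k-2$. ∎
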